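\documentclass[twocolumn]{article}

\title{Equivalence of Equilibrium Propagation and Recurrent Backpropagation\\
in Spiking Networks: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
In a rate-based network with an energy function, the second phase of Equilibrium Propagation produces the error derivatives of Recurrent Backpropagation as temporal derivatives of neural activity. Existing spiking versions of the algorithm rest on rate approximations.

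We determine when these properties hold exactly in a finite network of stochastic spiking neurons. A network with finite memory gives exact gradients for all periodic inputs if and only if its recent spikes, wrapped around a circle, have an energy function. For spike response neurons, this means that each feedback synapse has the time-reversed waveform of its forward partner. A causal spike-timing rule then gives the gradient. With static inputs and time-symmetric waveforms, the temporal derivative of a neuron's mean activity also encodes the effect of one of its spikes on the future cost.

Our main theorem shows that this structure is forced even when inputs are static and no period is given. Among smooth firing-rate functions and single-bump waveforms, exactness requires an exponential firing rate and time-reversed feedback. With an exponential firing rate and any other feedback waveform, there is a network in which an error signal has the wrong sign.
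\end{abstract}


\section{Introduction}

Backpropagation carries error derivatives through a second circuit, which is hard to reconcile with the anatomy of the brain \citep{crick}. \citet{hinton} suggested that changes of activity over time could carry them instead. \citet{sb19} proved a precise form of this hypothesis for rate-based networks with an energy function. They identified the second phase of Equilibrium Propagation \citep{sb17} with Recurrent Backpropagation \citep{almeida,pineda}, and they asked for a theory that covers spiking neurons.

Several spiking versions of Equilibrium Propagation have been developed \citep{mesnard,oconnor,martin,lin}. They are justified by reduction to a rate model, for instance through a mean-field independence assumption. Exact gradients for spiking networks are available through a separate adjoint computation \citep{wunderlich} or a broadcast reward \citep{xie}. Conditions under which a system generates its own adjoint have been studied for smooth deterministic dynamics \citep{bosch,dauphin}. Here we ask which spiking networks do so when every spike has a finite effect. Symmetric weights turn out not to be enough: the answer depends on the \textit{shape in time} of the synaptic responses.

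Section \ref{sec:setting} describes the model, and section \ref{sec:rbp} defines its error derivatives.

In section \ref{sec:ep} we introduce energy functions for spike patterns and derive an exact learning rule. The equilibrium used there is a continuous-time form of an idea of \citet{herz}, who obtained Gibbs distributions for binary discrete-time networks whose delays obey an extended symmetry. It is also close to the samplers of \citet{buesing} and \citet{stewart}, whose target distributions concern spike counts in a sliding window.

In section \ref{sec:coding} we prove the spiking form of the identity between temporal derivatives and error derivatives, by a time-reversal argument in the manner of \citet{onsager}.

Section \ref{sec:converse} contains the converse statements, which are the main contribution. Theorem \ref{thm:energy} shows that an energy function is necessary, for an arbitrary dependence on the recent spike history. Theorem \ref{thm:main} classifies the firing-rate functions and synaptic waveforms that give exact gradients for static inputs.


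\section{Machine Learning Setting}
\label{sec:setting}

The network has $n$ neurons and remembers its spikes for a duration $T$. Its input is either static or a signal of duration $T$ presented repeatedly.

Let $\TT=\RR/T\mathbb Z$ and $X=\{1,\dots,n\}\times\TT$. A spike of neuron $i$ at time $t$ is recorded as the point $x=(i,t)$ of $X$, and $t$ modulo $T$ is its \textit{phase}. A \textit{pattern} is a finite set $s\subset X$. We write $|s|$ for its size and $s+x$ for $s\cup\{x\}$. Integrals over patterns, and the words `almost every', refer to the measure
\begin{equation}
\int F\,ds=\sum_{m\ge0}\frac1{m!}\int_{X^m}F(\{x_1,\dots,x_m\})\,dx .
\end{equation}

The \textit{state} $s_t$ is the pattern of the spikes emitted during $(t-T,t]$. A \textit{network} is a measurable function $\lambda(x|s)$ with values in a bounded interval $[0,\Lambda]$. Neuron $i$ fires at time $t$ with intensity
\begin{equation}
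\label{eq:dynamics}
\lambda\big((i,t)\,\big|\,s_{t-}\big).
\end{equation}

The process can be built by \textit{thinning}: each neuron receives candidate spikes at rate $\Lambda$ and accepts each with probability $\lambda/\Lambda$. After an interval of length $T$ with no candidate, the state is empty whatever happened before. Hence there is a unique \textit{steady regime}, whose law is $T$-periodic, and the process converges to it geometrically in total variation. This regime takes the place of the free fixed point.

A \textit{cost function} $C(s)$ compares the spikes of the output neurons with a target. If the network depends on a parameter $\theta$, the \textit{objective function} is the mean cost in the steady regime,
\begin{equation}
J(\theta):=\EE\,C(s_0).
\end{equation}


\subsection{Example: Spike Response Model}
\label{sec:srm}

In the spike response model with exponential escape noise \citep{gerstner},
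\begin{equation}
\label{eq:srm}
\lambda\big((i,t)|s\big)=\exp\Big(b_i(t)+\sum_{(j,t')\in s}h_{ij}(t-t')\Big),
\end{equation}
where $t-t'$ is read in $(0,T)$. The bounded function $b_i$ contains the bias and the input. The kernel $h_{ij}$ is the postsynaptic potential that $j$ evokes in $i$, transmission delay included.

The intensity is bounded if all kernels are nonpositive. It is also bounded for bounded kernels of either sign if the neurons have a refractory period $T$, that is $h_{ii}=-\infty$. (We set $\lambda=0$ on patterns that violate the refractory period.) We always assume one of these two cases.

A typical cost compares filtered output spike trains with bounded targets $y_o$:
\begin{equation}
\label{eq:cost}
C(s)=\frac12\sum_o\int_\TT\Big(y_o(t)-\sum_{(o,t')\in s}k(t-t')\Big)^2dt,
\end{equation}
with $k\ge0$ bounded. For constant $k$ and $y_o$ it is a squared error on spike counts.


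\section{Recurrent Backpropagation}
\label{sec:rbp}

In this section the input is static, and $\pi_\theta$ is the law of $s_0$ in the steady regime.

\subsection{Projected Cost Function}

Following \citet{sb19}, we describe Recurrent Backpropagation through the \textit{projected cost function}
\begin{equation}
L_\theta(s,t):=\EE\big[C(s_t)\,\big|\,s_0=s\big].
\end{equation}
In a rate-based network, the side network computes the derivatives of $L_\theta$ with respect to $s$ and $\theta$ at the fixed point.

\subsection{Process of Error Derivatives}

The elementary perturbation of a spiking neuron is one more spike. We therefore define
\begin{align}
\overline S_t(i)&:=\int\lambda\big((i,0)|s\big)\,\Big[L_\theta\big(s+(i,0),t\big)\nonumber\\
&\hspace{2.6cm}-L_\theta(s,t)\Big]\,\pi_\theta(ds),\label{eq:Sbar}\\
\overline\Theta_t&:=\frac{\partial}{\partial\theta'}\bigg|_{\theta'=\theta}\int L_{\theta'}(s,t)\,\pi_\theta(ds).
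\end{align}
Thus $\overline S_t(i)$ is the firing rate of neuron $i$ times the mean effect of one of its spikes on the cost a time $t$ later. This effect includes all the spikes that it goes on to create or suppress. The quantity $\overline\Theta_t$ is the gradient truncated at horizon $t$.


\section{Equilibrium Propagation}
\label{sec:ep}

\subsection{Energy Function of a Spike Pattern}

A function $E$ from patterns to $(-\infty,+\infty]$, with $E(\emptyset)$ finite, is an \textit{energy function} for $\lambda$ if
\begin{equation}
\label{eq:energy}
e^{-E(s+x)}=\lambda(x|s)\,e^{-E(s)}
\end{equation}
for almost every $(s,x)$. The membrane potential $\log\lambda$ is then the decrease of energy that a spike would cause. In the language of point processes, $\lambda$ is the Papangelou intensity of $e^{-E}$ \citep{nguyen}.

Applying Eq.~\ref{eq:energy} to patterns of two spikes shows that the spike response model can have an energy function only if, almost everywhere,
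\begin{equation}
\label{eq:mirror}
h_{ji}(\tau)=h_{ij}(T-\tau).
\end{equation}
We call this the \textit{mirror condition}. It is also sufficient, with
\begin{equation}
\label{eq:srm-energy}
E(s)=-\sum_{(i,t)\in s}b_i(t)-\!\!\sum_{\{(i,t),(j,t')\}\subset s}\!\!h_{ij}(t-t').
\end{equation}
The forward kernel of a connection may have any shape on $(0,T)$, and it determines the feedback kernel.

Picture a clock hand that turns around $\TT$, erases the spikes it meets, and writes new ones according to Eq.~\ref{eq:dynamics}. The \textit{reversed network} follows the same rule with the hand turning the other way.

\begin{lem}[Equilibrium]
\label{lem:gibbs}
Suppose that $\lambda$ has an energy function $E$. In the steady regime, $s_t$ has the law $\pi(ds)=Z^{-1}e^{-E(s)}ds$ at every time $t$, where $Z$ is the normalizing constant. Read backward in time, the process follows the reversed network.
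\end{lem}

\subsection{Augmented Energy Function}

Let $E_\theta$ be a family of energy functions, and let $E_\theta^\beta:=E_\theta+\beta C$ for $\beta\ge0$. The \textit{nudged network} has intensity $\exp(E_\theta^\beta(s)-E_\theta^\beta(s+x))$, or $0$ if $E_\theta(s)=\infty$. Equivalently,
\begin{equation}
\label{eq:nudge}
\lambda_\theta^\beta(x|s)=\lambda_\theta(x|s)\,e^{-\beta\,(C(s+x)-C(s))}.
\end{equation}
The nudge is a current injected into the output neurons only. We write $\pi_\theta^\beta$ for the equilibrium of the nudged network.

In Theorems \ref{thm:ep} and \ref{thm:coding} we assume the following, locally uniformly in $\theta$ and for small $\beta\ge0$. The set $\{E_\theta<\infty\}$ does not depend on $\theta$ and is closed under removal of spikes. On this set $E_\theta$ is continuously differentiable in $\theta$, and $C$ and $\partial_\theta E_\theta$ are bounded by a polynomial in $|s|$. Finally $\lambda_\theta^\beta$ is bounded. These conditions hold for the model of section \ref{sec:srm}, with weights and biases as parameters.

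\begin{thm}[Spiking Equilibrium Propagation]
\label{thm:ep}
The gradient of the objective is
\begin{equation}
\label{eq:ep}
\frac{\partial J}{\partial\theta}=\lim_{\beta\to0}\frac{\pi_\theta^\beta(\partial_\theta E_\theta)-\pi_\theta^0(\partial_\theta E_\theta)}{\beta}.
\end{equation}
In the spike response model, let $h_{ij}=w\,\eps$ and $h_{ji}=w\,\eps(T-\cdot)$, where $i\ne j$ and $\eps$ is bounded and vanishes outside $(0,T)$. Then
\begin{equation}
\label{eq:stdp}
-\frac{\partial J}{\partial w}=\lim_{\beta\to0}\frac{H^\beta-H^0}{\beta},
\qquad H^\beta:=\EE\sum_{t'<t}\eps(t-t').
\end{equation}
Here $t$ runs over the spikes of $i$ in one period of the nudged steady regime, and $t'$ over the spikes of $j$. The synapse from $i$ to $j$, using its own waveform, obtains the same number $H^\beta$.
\end{thm}

Lemma \ref{lem:gibbs} and Theorem \ref{thm:ep} are proved in Appendix \ref{app:ep}. Given the lemma, Eq.~\ref{eq:ep} is the usual covariance identity for Gibbs distributions \citep{ackley,sb17}.

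Eq.~\ref{eq:stdp} is a contrastive form of spike-timing dependent plasticity. At each postsynaptic spike, a synapse records the present value of its own presynaptic trace. The rule is exact in expectation for any number of neurons, and both the input and the cost may depend on precise spike times.


\section{Temporal Derivatives Code for the Effect of a Spike}
\label{sec:coding}

Let the \textit{activity} $A_i(s)$ be the number of spikes of neuron $i$ in $s$. Draw $s_0$ from $\pi_\theta^0$, switch the nudge on at time $0$, and call the resulting process $s_t^\beta$. The \textit{process of temporal derivatives} is
\begin{align}
\widetilde S_t(i)&:=-\frac{d}{dt}\lim_{\beta\to0}\frac{\EE A_i(s_t^\beta)-\pi_\theta^0(A_i)}{\beta},\\
\widetilde\Theta_t&:=\lim_{\beta\to0}\frac{\EE\,\partial_\theta E_\theta(s_t^\beta)-\pi_\theta^0(\partial_\theta E_\theta)}{\beta}.
\end{align}

\begin{thm}[Temporal Derivatives as Error Derivatives]
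\label{thm:coding}
Suppose that $C$ and every $E_\theta$ are invariant under the rotations and reflections of $\TT$. Then
\begin{equation}
\widetilde S_t=\overline S_t,\qquad \widetilde\Theta_t=\overline\Theta_t,
\end{equation}
the first for almost every $t\ge0$ and the second for every $t\ge0$. Moreover $\overline\Theta_t\to\partial J/\partial\theta$ as $t\to\infty$.

For a spike response model with mirror kernels, $\widetilde S=\overline S$ holds for all constant biases and all costs $C=A_o$, $1\le o\le n$, if and only if $h_{ij}=h_{ji}$ almost everywhere for all $i,j$.
\end{thm}

Theorem \ref{thm:coding} is proved in Appendix \ref{app:coding}. It applies, for example, when the weights are symmetric and all synapses share a delayed bump that is symmetric about $T/2$. In that case a second phase stopped at time $t$ returns the truncated gradient, as it does in rate-based networks.

The last statement reveals a difference with the gradient dynamics of \citet{sb19}, where an energy function gives both the gradient formula and the identity at each instant. For spiking networks the second property is strictly stronger than the first.


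\section{Exact Gradients Require Mirror Synapses}
\label{sec:converse}

Nudging the outputs and measuring changes of activity makes sense in any network. We now ask whether this can give the gradient in networks other than those of section \ref{sec:ep}.

\subsection{Periodic Inputs}

Let $\lambda$ be any network. A bounded measurable input current $b:X\to\RR$ turns it into $e^{b(x)}\lambda(x|s)$. For bounded measurable $c:X\to\RR$, let $J_c(b)$ be the mean of $\sum_{x\in s_0}c(x)$ in the resulting steady regime. Write $D_g$ for the derivative with respect to $b$ in the direction $g$.

For the cost $\sum_{x\in s}c(x)$, the nudge of Eq.~\ref{eq:nudge} replaces $b$ by $b-\beta c$. To estimate $D_gJ_c$, Equilibrium Propagation measures the response of $-\sum_{x\in s}g(x)$ to this nudge. It is therefore exact when
\begin{equation}
\label{eq:recip}
D_gJ_c(b)=D_cJ_g(b).
\end{equation}

\begin{thm}[Necessity of an Energy Function]
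\label{thm:energy}
A network satisfies Eq.~\ref{eq:recip} for all bounded measurable $b$, $c$ and $g$ if and only if it has an energy function.
\end{thm}

The proof is in Appendix \ref{app:energy}. The theorem allows any refractoriness, adaptation or dendritic nonlinearity within the memory $T$.

\subsection{Static Inputs}

In Theorem \ref{thm:energy} the period is given, and the costs resolve spike times. With static inputs and costs on mean rates, one might expect only the total weight of each synapse to matter. We show that its shape still matters. From now on no period is given and the memory may be infinite.

A \textit{rate function} is a $C^3$ function $\phi:\RR\to(0,\infty)$ with $\phi'>0$ and $\phi(-\infty)=0$, whose first three derivatives are bounded on each half-line $(-\infty,B]$. The exponential, the sigmoid and the softplus are examples.

A \textit{bump} is a bounded integrable function that is positive and continuous on an interval $(a_0,a_1)$, with $0\le a_0<a_1\le\infty$, and zero elsewhere. If $a_1$ is finite we require it to tend to $0$ at $a_1$. Exponential, alpha and double-exponential waveforms are bumps, with or without delay.

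Fix a rate function $\phi$, a forward bump $\eps$ and a feedback bump $\eta$. A \textit{two-layer network} has finitely many output neurons $o$ and hidden neurons $i$, constant biases, and kernels
\begin{equation}
h_{oi}=w_{oi}\,\eps,\qquad h_{io}=w_{oi}\,\eta,\qquad w_{oi}\le0.
\end{equation}
All other kernels are zero. If $N_k$ is the set of spike times of neuron $k$, then neuron $j$ fires with intensity
\begin{equation}
\phi\Big(b_j+\sum_k\sum_{t'\in N_k,\;t'<t}h_{jk}(t-t')\Big).
\end{equation}

We call the network \textit{weakly coupled} if $\ell_j\sum_k\norm{h_{jk}}_1<1$ for every $j$, where $\ell_j=\sup_{u\le b_j}\phi'(u)$. By \citet{bremaud}, intensities that are $\ell_j$-Lipschitz functions of the potentials give a unique stationary law with finite rates whenever the matrix $(\ell_j\norm{h_{jk}}_1)$ has spectral radius less than $1$. A weakly coupled network therefore has well-defined mean rates $r_j$. Restricting attention to this small class of networks makes the necessity statement below stronger.

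Consider the objective $J=\sum_oc_or_o$. The second phase lowers each $b_o$ by $\beta c_o$, and the \textit{error signal} of hidden neuron $i$ is
\begin{equation}
G_i:=-\frac{dr_i}{d\beta}\bigg|_{\beta=0}=\sum_oc_o\frac{\partial r_i}{\partial b_o}.
\end{equation}

\begin{thm}[Classification]
\label{thm:main}
The following are equivalent.
\begin{itemize}
\item[(a)] There is a constant $\gamma>0$ such that, in every weakly coupled two-layer network, the rates are continuously differentiable in the biases and $\partial J/\partial b_i=\gamma\,G_i$ for every $c$ and every hidden neuron $i$.
\item[(b)] $\phi(u)=Ae^{\kappa u}$ for some $A,\kappa>0$, and there is a $T>0$ such that $\eta(t)=\eps(T-t)$ for almost every $t$.
\end{itemize}
When they hold, $\gamma=1$.

If $\phi$ is exponential and no such $T$ exists, then there are a weakly coupled two-layer network, a cost $c$ and a hidden neuron $i$ with
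\begin{equation}
\label{eq:wrong}
G_i\cdot\frac{\partial J}{\partial b_i}<0 .
\end{equation}
This last statement remains true if all neurons are given a fixed bounded, integrable, nonpositive refractory kernel $h_{jj}$.
\end{thm}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}.

Condition (a) speaks only of biases and mean rates. It nevertheless produces a time $T$, and with it the energy function of Eq.~\ref{eq:srm-energy} and the learning rule of Eq.~\ref{eq:stdp}. In particular, if the forward waveform is an exponential or an alpha function, then no rate function and no feedback bump make Equilibrium Propagation exact. If both directions use the same bump, that bump must be symmetric in time.

The idea of the proof is as follows. At low rates, $r_j$ is a sum over clusters of interacting spikes in which $j$ fires last. Exactness says that the total weight of these clusters does not depend on which neuron fires last. With many hidden neurons we can single out clusters in which two output spikes look simultaneous to the hidden layer. A final hidden spike can follow these two spikes in either order, whereas a given output is last in only one order. The missing half of the weight must come from a nonzero lag $T$ that the hidden layer cannot tell from lag $0$.


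\section{Conclusion}

Error derivatives can be carried exactly by changes of activity in a finite spiking network. For the neuron models of Theorem \ref{thm:main}, the condition that replaces weight symmetry is symmetry under time reversal of the synaptic waveform. This gives the hypothesis a testable consequence: the mean latencies of a forward connection and of its feedback partner must add up to $T$.

Our results concern exactness. They do not say that the bias is large when the mirror condition fails, and they are compatible with the success of rate approximations when single spikes have little effect. Theorem \ref{thm:main} excludes affine rate functions and rectangular waveforms, and it does not rule out particular networks that are exact by coincidence. Deterministic integrate-and-fire neurons are outside our setting. We have also not bounded the time needed to estimate the expectations in Eq.~\ref{eq:stdp} in a large, strongly coupled network.

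It remains to understand whether a local plasticity rule for delays could establish the mirror condition.


\newpage
\appendix
\part*{Appendix}


\section{Spiking Equilibrium Propagation - Proof}
\label{app:ep}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
Let $p=e^{-E}$. By Eq.~\ref{eq:energy}, $p(s)\le p(\emptyset)\Lambda^{|s|}$ almost everywhere. Hence $0<Z<\infty$, and $|s|$ has finite moments of all orders under $\pi$.

Draw $s_0$ from $\pi$ and fix $0<t\le T$. Write $s_0=u\cup v$, where $u$ consists of the points with phase in $(0,t]$. Let $u'$ be the spikes emitted during $(0,t]$. For $0\le\tau\le t$,
\begin{equation}
s_\tau=v\cup u'_{\le\tau}\cup u_{>\tau},
\end{equation}
where the subscripts restrict the phase. For $x\in u\cup u'$, let $\sigma_x$ be the state when the hand passes $x$, with $x$ itself left out. Put $I=\int_0^t\sum_i\lambda((i,\tau)|s_\tau)\,d\tau$. By the likelihood formula for point processes, $(v,u,u')$ has density
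\begin{equation}
\label{eq:forward}
Z^{-1}\,p(v\cup u)\;e^{-I}\prod_{x\in u'}\lambda(x|\sigma_x).
\end{equation}
By Eq.~\ref{eq:energy}, the product
\begin{equation}
p(s_\tau)\prod_{x\in u_{\le\tau}}\lambda(x|\sigma_x)\prod_{x\in u'_{>\tau}}\lambda(x|\sigma_x)
\end{equation}
does not change when $\tau$ crosses a point of $u$ or of $u'$. Comparing $\tau=0$ with $\tau=t$, the density equals
\begin{equation}
Z^{-1}\,p(v\cup u')\;e^{-I}\prod_{x\in u}\lambda(x|\sigma_x).
\end{equation}
This is the density obtained by drawing $s_t=v\cup u'$ from $\pi$ and running the reversed network from $t$ to $0$. In particular $s_t$ has law $\pi$.

The same computation applies from any starting time, and the Markov property extends it to longer intervals. Since the steady regime is unique, it is the process just described.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ep}]
By Lemma \ref{lem:gibbs}, $\pi_\theta^\beta$ has density proportional to $e^{-E_\theta-\beta C}$. The bound $p(s)\le p(\emptyset)\Lambda^{|s|}$ and the polynomial bounds allow differentiation under the integral. Both sides of Eq.~\ref{eq:ep} then equal $-\Cov(C,\partial_\theta E_\theta)$ under $\pi_\theta^0$.

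For Eq.~\ref{eq:stdp}, write $\pi$ and $\lambda$ for $\pi^\beta_\theta$ and $\lambda^\beta_\theta$. Let $g(x,s)$ grow at most polynomially in $|s|$. Sum $g$ over the spikes $x$ of one period, each paired with the state just before it. The mean of this sum is
\begin{multline}
\int\!\!\int g(x,s)\,\lambda(x|s)\,\pi(ds)\,dx\\
=\int\sum_{x\in s}g(x,s\setminus\{x\})\,\pi(ds),
\end{multline}
where the equality follows from Eq.~\ref{eq:energy}. Take $g((i,t),s)=\sum_{(j,t')\in s}\eps(t-t')$, and $g=0$ at the other neurons. The left side is $H^\beta$. By Eq.~\ref{eq:srm-energy}, the right side is $-\pi(\partial_wE)$. Exchanging $i$ with $j$, and $\eps$ with $\eps(T-\cdot)$, leaves the right side unchanged.
\end{proof}


\section{Temporal Derivatives Code for the Effect of a Spike - Proof}
\label{app:coding}

\begin{proof}[Proof of Theorem \ref{thm:coding}]
Write $\pi=\pi_\theta^0$. For functions $V$ and $F$ of polynomial growth, define in the free steady regime
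\begin{equation}
\chi_t(V,F):=\EE\big[V(s_0)\,\big(F(s_t)-F(s_0)\big)\big].
\end{equation}

\textit{Step 1: linear response.}
Let $E^\alpha$ be a family of energies with derivative $V$ at $\alpha=0$, obtained by varying $\beta$ or a coordinate of $\theta$. Let $\pi^\alpha$ be its equilibrium and $P^\alpha_t$ its transition operator from time $0$ to time $t$. Since $\pi^\alpha P_t^\alpha=\pi^\alpha$,
\begin{equation}
\pi P_t^\alpha F-\pi F=(\pi-\pi^\alpha)(P_t^\alpha F-F).
\end{equation}
The density of $(\pi-\pi^\alpha)/\alpha$ converges to that of $(V-\pi V)\pi$. It is dominated by $\Lambda^{|s|}$ times a polynomial in $|s|$.

Next, $P_t^\alpha F$ converges pointwise to $P_t^0F$, with a uniform polynomial bound. Indeed the thinning construction has finitely many candidates in $(0,t]$, and each acceptance probability is continuous in $\alpha$. Dominated convergence gives
\begin{equation}
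\frac{d}{d\alpha}\Big|_{\alpha=0}\pi P_t^\alpha F=\chi_t(V,F).
\end{equation}
Consequently
\begin{gather}
\overline\Theta_t=\chi_t(\partial_\theta E_\theta,C),\qquad
\widetilde\Theta_t=\chi_t(C,\partial_\theta E_\theta),\nonumber\\
\widetilde S_t(i)=-\frac d{dt}\chi_t(C,A_i).\label{eq:three}
\end{gather}
As $t\to\infty$ the process forgets $s_0$, so $\overline\Theta_t$ tends to $-\Cov(\partial_\theta E_\theta,C)=\partial J/\partial\theta$.

\textit{Step 2: the effect of one spike.}
Using rotation invariance only, we show that
\begin{equation}
\label{eq:onespike}
-\chi_t(A_i,C)=\int_0^t\overline S_u(i)\,du.
\end{equation}
By stationarity, the left side is the mean of $C(s_0)\,(A_i(s_0)-A_i(s_{-t}))$. The difference of activities is the number $N^+$ of spikes of $i$ written during $(-t,0]$, minus the number $N^-$ erased.

Put $\lambda_i(s)=\lambda((i,0)|s)$. By the definition of the intensity and the Markov property,
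\begin{equation}
\EE[C(s_0)N^+]=\int_0^t\!\!\int\lambda_i(s)L_\theta(s+(i,0),u)\,\pi(ds)\,du.
\end{equation}
By Lemma \ref{lem:gibbs}, the erased spikes are the spikes written by the reversed network started from $s_0$. The factor $C(s_0)$ is known at the start of that process. Therefore
\begin{align}
\EE[C(s_0)N^-]&=\int_{-t}^0\EE\big[C(s_0)\,\lambda((i,\tau)|s_\tau)\big]d\tau\nonumber\\
&=\int_0^t\!\!\int\lambda_i(s)L_\theta(s,u)\,\pi(ds)\,du.
\end{align}
Subtracting gives Eq.~\ref{eq:onespike}.

\textit{Step 3: reflection.}
Let $\rho$ be the reflection $\tau\mapsto t-\tau$ of $\TT$. It preserves the energy and reverses the direction of the hand. By Lemma \ref{lem:gibbs}, $(\rho s_t,\rho s_0)$ has the same law as $(s_0,s_t)$. Hence $\chi_t(V,F)=\chi_t(F,V)$ whenever $V$ and $F$ are invariant under $\rho$. This applies to $C$, $\partial_\theta E_\theta$ and $A_i$. With Eq.~\ref{eq:three} and Eq.~\ref{eq:onespike}, it proves both identities.

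\textit{Step 4: the spike response model.}
If the biases are constant, the mirror condition holds and $h_{ij}=h_{ji}$, then Eq.~\ref{eq:srm-energy} is invariant under rotations and reflections.

Conversely, assume the mirror condition and take $i\ne o$. By Steps 1 and 2, $\widetilde S_t(i)$ for the cost $A_o$ equals $\overline S_t(o)$ for the cost $A_i$. Set all biases to $\log z$, fix $t<T$, and let $z\to0$. All intensities are $O(z)$. For the cost $A_o$, the bracket in Eq.~\ref{eq:Sbar} is a difference of mean numbers of new spikes, so it is $O(z)$. Nonempty patterns have probability $O(z)$ and contribute $O(z^3)$ to the integral. The empty pattern then gives
\begin{equation}
\overline S_t(i)=z^2\int_0^t\big(e^{h_{oi}(\tau)}-1\big)d\tau+O(z^3).
\end{equation}
If $\widetilde S=\overline S$, the integral is thus symmetric in $o$ and $i$ for almost every $t$. Hence $h_{oi}=h_{io}$ almost everywhere.
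\end{proof}


\section{Necessity of an Energy Function - Proof}
\label{app:energy}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
If $\lambda$ has energy $E$, then $e^b\lambda$ has energy $E(s)-\sum_{x\in s}b(x)$. Let $Z(b)$ be the corresponding normalizing constant. By Lemma \ref{lem:gibbs}, $J_c=D_c\log Z$, and Eq.~\ref{eq:recip} is the symmetry of second derivatives.

For the converse, note first that $J_c(b+\alpha g+\beta c)$ and $J_g(b+\alpha g+\beta c)$ are smooth in $(\alpha,\beta)$ for any network. By the likelihood formula, the transition operator over one period is smooth in operator norm on bounded functions. The conditional mean of a linear cost after one period is smooth in the supremum norm. Deleting the transitions to $\emptyset$ leaves an operator $\widehat P$ of norm less than $1$, and the steady law is proportional to $\delta_\emptyset(1-\widehat P)^{-1}$. This proves smoothness. Eq.~\ref{eq:recip} therefore says that the form
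\begin{equation}
\label{eq:form}
J_g\,d\alpha+J_c\,d\beta
\end{equation}
has integral zero around every rectangle.

We construct $p=e^{-E}$ by induction on the size of the pattern. Set $p(\emptyset)=1$ and $p(\{x\})=\lambda(x|\emptyset)$. Suppose that $p$ is defined and bounded on patterns of size at most $m$, where $m\ge1$, and that Eq.~\ref{eq:energy} holds for $|s|<m$. It suffices to show that
\begin{equation}
q(x_0;x_1,\dots,x_m):=\lambda(x_0|s)\,p(s),
\end{equation}
with $s=\{x_1,\dots,x_m\}$, is almost everywhere symmetric in its $m+1$ arguments. Its symmetrization then defines $p$ at size $m+1$.

Let $\lambda'(x|s)=\lambda(x|s)\mathbf 1_{|s|<m}$. This network satisfies Eq.~\ref{eq:energy} with $e^{-E}=p\,\mathbf 1_{|s|\le m}$, so its objectives $J'_c$ satisfy Eq.~\ref{eq:recip}. Give both networks the input $b+\log z$ and let $z\to0$. The estimates below are uniform over bounded sets of inputs $b$.

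Build the two steady regimes $s_t$ and $s'_t$ from the same candidates and the same acceptance variables. Let $\delta=\sup_t\PP(s_t\ne s_t')$. Both intensities are $O(z)$, and they can differ only if $s_t\ne s_t'$ or $|s_t'|=m$. The latter event has probability $O(z^m)$ by Lemma \ref{lem:gibbs}. Counting the disagreements within one period gives $\delta\le O(z)(\delta+O(z^m))$. Hence $\delta=O(z^{m+1})$.

At a point $x$ of phase $t$, the difference of the mean intensities is therefore
\begin{equation}
ze^{b(x)}\,\EE\big[\lambda(x|s_t')\mathbf 1_{|s_t'|=m}\big]+O(z^{m+2}).
\end{equation}
Insert the law of $s'_t$ from Lemma \ref{lem:gibbs}, whose normalizing constant is $1+O(z)$. We find that $m!\,z^{-m-1}(J_c-J_c')(b+\log z)$ converges to
\begin{equation}
M_c(b):=\int_{X^{m+1}}c(x_0)\,q(x_0;x_1,\dots,x_m)\prod_{l=0}^me^{b(x_l)}dx.
\end{equation}
The vanishing of the integrals of Eq.~\ref{eq:form} around rectangles passes to the limit. Thus $D_gM_c=D_cM_g$.

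The terms containing $c(x_0)g(x_0)$ cancel. Write $y=(x_2,\dots,x_m)$ and $B=q(x_0;x_1,y)-q(x_1;x_0,y)$. Since $q$ is symmetric in its last $m$ arguments, what remains is
\begin{equation}
\int B\;c(x_0)\,g(x_1)\prod_{l=0}^me^{b(x_l)}\,dx=0.
\end{equation}
Here $ce^b$ and $ge^b$ are arbitrary bounded functions. With these two fixed, $e^b$ ranges over an open subset of $L^\infty(X)$. Since $B$ is symmetric in $y$, polarization shows that $B$ is orthogonal to every product of bounded functions of one variable each. So $B=0$ almost everywhere, and $q$ is symmetric.
\end{proof}


\section{Classification - Proof}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
When $\phi(u)=Ae^{\kappa u}$, we replace $b$ by $\kappa b+\log A$ and the kernels by $\kappa$ times themselves. This reduces every statement to the case $\phi=\exp$.

If (b) holds, both bumps vanish outside $(0,T)$ and the mirror condition holds. Lemma \ref{lem:gibbs} gives $Tr_j=\partial\log Z/\partial b_j$, which proves (a) with $\gamma=1$.

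For the other statements, write $\chi_{jk}=\partial r_j/\partial b_k$, $m_p=\int\eps^p$ and $n_p=\int\eta^p$. Condition (a) says that
\begin{equation}
\label{eq:gain}
\chi_{oi}=\gamma\,\chi_{io}
\end{equation}
for every output $o$ and hidden neuron $i$. Step 1 deduces that $\phi$ is exponential. Step 2 expands the rates in that case. Step 3 shows that, for exponential $\phi$, the absence of wrong signs already implies Eq.~\ref{eq:gain} at low rates. Steps 4 to 6 deduce the mirror condition from Eq.~\ref{eq:gain} at low rates. Refractory kernels are allowed in Steps 2 to 6.

\medskip
\textit{Step 1: the rate function.}
Take one output $o$, one hidden neuron $i$ and a weight $w\to0^-$. Write $\phi_o=\phi(b_o)$, and similarly for $i$ and for derivatives. We have $r_o=\EE\,\phi(b_o+wY)$, where $Y=\sum_{t\in N_i}\eps(-t)$ has mean $m_1r_i$.

The spikes of $i$ form a subset of a Poisson process of rate $\phi_i$. Let $\overline Y\ge Y$ be the same sum over that process. It has moments of all orders, and $\EE\overline Y^2=m_1^2\phi_i^2+m_2\phi_i$. The same holds with the neurons exchanged, so Taylor's formula gives $r_o=\phi_o+O(w)$ and then
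\begin{equation}
r_i=\phi_i+wn_1\phi_i'\phi_o+O(w^2).
\end{equation}
In particular $\EE(\overline Y-Y)=O(w)$. Since $\overline Y^2-Y^2\le2\overline Y^{3/2}(\overline Y-Y)^{1/2}$, the Cauchy--Schwarz inequality gives $\EE Y^2\to\EE\overline Y^2$. Taylor's formula to second order now yields
\begin{align}
r_o={}&\phi_o+w\,m_1\phi_o'\phi_i+w^2m_1n_1\phi_o\phi_o'\phi_i'\nonumber\\
&+\tfrac12w^2\phi_o''\big(m_1^2\phi_i^2+m_2\phi_i\big)+o(w^2),
\end{align}
locally uniformly in the biases. The expansion of $r_i$ follows by exchanging $o$ with $i$ and $m_p$ with $n_p$.

By Eq.~\ref{eq:gain}, the form $r_o\,db_o+\gamma r_i\,db_i$ has integral zero around any fixed rectangle once $w$ is small. The same is then true of each coefficient of its expansion, so each coefficient is a closed form. At order $w$ this gives $m_1=\gamma n_1$. At order $w^2$ the terms without $m_2$ or $n_2$ then cancel, leaving
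\begin{equation}
m_2\,\phi_o''\,\phi_i'=\gamma\,n_2\,\phi_i''\,\phi_o'.
\end{equation}
The two biases are arbitrary, so $\phi''/\phi'$ is a constant $\kappa$. Since $\phi'>0$ and $\phi(-\infty)=0$, we get $\kappa>0$ and $\phi(u)=Ae^{\kappa u}$.

\medskip
\textit{Step 2: expansion at low rates.}
From now on $\phi=\exp$. We derive a convergent expansion of Mayer type \citep{ruelle}; see \citet{ocker} for other diagrammatic expansions of spiking networks.

Put $z_j=e^{b_j}$. For points $x=(j,t)$ and $y=(k,t')$ with real times, put $z(x)=z_j$ and
\begin{equation}
f(x,y)=e^{h_{jk}(t-t')}-1\in(-1,0].
\end{equation}
This vanishes unless $y$ is earlier than $x$. Let $\nu=\max_j\sum_kz_k\norm{e^{h_{jk}}-1}_1$. We claim that if $\nu<1/e$, then, with $y_0=(j,0)$,
\begin{multline}
\label{eq:series}
r_j=\sum_{m\ge0}\frac1{m!}\int\prod_{l=0}^mz(y_l)\\
\times\prod_{k=1}^m\Big(\prod_{l=0}^m\big(1+f(y_l,y_k)\big)-1\Big)\,dy_1\cdots dy_m.
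\end{multline}

For $y_0,\dots,y_m$ in decreasing order of time, let $g_m(y)=\prod_{l\le m}(1+f(y_l,y))$. Let $U_m\in[0,1]$ be the mean of the product of $g_m$ over all spikes earlier than $y_m$. Then $r_j=z_jU_0$. The sum of $1-g_m$ over the spikes is almost surely finite. Writing $\prec$ for `earlier than', we can therefore telescope over the spikes:
\begin{equation}
\prod_{y\prec y_m}g_m(y)=1+\sum_{y\prec y_m}(g_m(y)-1)\prod_{y'\prec y}g_m(y').
\end{equation}
The intensity at $y$ is $z(y)\prod_{y'\prec y}(1+f(y,y'))$. Taking expectations,
\begin{equation}
U_m=1+\int_{y\prec y_m}z(y)\,(g_m(y)-1)\,U_{m+1}\,dy,
\end{equation}
where $U_{m+1}$ is evaluated at $y_{m+1}=y$. Iterating and symmetrizing produces the terms of Eq.~\ref{eq:series}.

To bound them, use $|\prod_l(1+f(y_l,y_k))-1|\le\sum_l|f(y_l,y_k)|$. On expanding, each $y_k$ with $k\ge1$ chooses one later point, which defines a tree on $\{0,\dots,m\}$. Integrating from the leaves bounds each tree by $z_j\nu^m$, and there are $(m+1)^{m-1}$ trees. The $m$-th term and the remainder after $m$ iterations are thus at most $z_j(m+1)^{m-1}\nu^m/m!$ in absolute value. This proves the claim.

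So $r_j$ is an absolutely convergent power series in $z$ near $0$. Expanding the products in Eq.~\ref{eq:series} writes each coefficient as a finite sum of \textit{diagrams}. In a diagram, every point other than the root $y_0$ is linked to at least one later point, and each link carries a factor $f$.

\medskip
\textit{Step 3: correct signs imply a constant gain.}
Suppose that Eq.~\ref{eq:wrong} never occurs. Then the vectors $(\chi_{oi})_o$ and $(\chi_{io})_o$ are linearly dependent, since otherwise some $c$ would have scalar products $1$ and $-1$ with them. Hence, as power series in $z$,
\begin{equation}
\label{eq:minor}
\chi_{oi}\,\chi_{io'}=\chi_{o'i}\,\chi_{io}
\end{equation}
for any two outputs $o,o'$ of any network.

Given a network and a hidden neuron $i$, add a new output $o'$ connected only to $i$, with weight $w'$. A superscript $0$ will refer to the original network. The coefficient of the first power of $z_{o'}$, written $[z_{o'}]$, comes from diagrams with exactly one point of $o'$.

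A link at that point is $O(w')$ in both $L^1$ and $L^\infty$. Bound a spanning tree of the diagram in $L^1$ and its other links in $L^\infty$. This shows that diagrams with two or more such links are $O(w'^2)$.

Suppose there is exactly one such link. If the point of $o'$ is the root, removing it leaves a diagram rooted at $i$, and the link integrates to $w'm_1+O(w'^2)$. If it is not the root, removing it leaves a diagram with one marked point of $i$, and the link integrates to $w'n_1+O(w'^2)$. Marking a point of $i$ is the operation $\partial/\partial b_i$. So, coefficient by coefficient,
\begin{align}
[z_{o'}]\,r_{o'}&=1+w'm_1\,r_i^0+O(w'^2),\\
[z_{o'}]\,r_i&=w'n_1\,\chi_{ii}^0+O(w'^2).
\end{align}
Both $\chi_{io'}$ and $\chi_{o'i}$ are multiples of $z_{o'}$. Apply $[z_{o'}]$ to Eq.~\ref{eq:minor}, divide by $w'$ and let $w'\to0$:
\begin{equation}
\chi_{ii}^0\,\big(n_1\chi_{oi}^0-m_1\chi_{io}^0\big)=0.
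\end{equation}
The series $\chi^0_{ii}=z_i+\cdots$ is not zero. Hence Eq.~\ref{eq:gain} holds as an identity of power series, with $\gamma=m_1/n_1$.

\medskip
\textit{Step 4: which neuron fires last.}
Put
\begin{equation}
\Gamma(t)=\eps(t)+\eta(-t),\qquad\psi_w=1-e^{w\Gamma}.
\end{equation}
For $w\le0$, the function $\psi_w$ is nonnegative, bounded and integrable. A link between points $(o,t_o)$ and $(i,t_i)$ carries the factor $-\psi_{w_{oi}}(t_o-t_i)$, whichever point is later.

In Eq.~\ref{eq:gain}, take the coefficient of $\prod_jz_j$. In the corresponding diagrams each neuron $j$ appears once, at a time $t_j$, so refractory kernels play no part. Then take the alternating sum over all ways of setting a subset of the weights to zero. This keeps only the diagrams that link every output to every hidden neuron. Dropping a common sign, we obtain
\begin{equation}
\label{eq:last}
K_o=\gamma K_i,\qquad K_j:=\int_{\Omega_j}\prod_{o,i}\psi_{w_{oi}}(t_o-t_i)\,dt.
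\end{equation}
Here $\Omega_j$ is the set of times, taken modulo a common translation, at which every neuron other than $j$ is earlier than some neuron of the opposite layer.\footnote{Eq.~\ref{eq:last} is a weighted analogue of a theorem of \citet{greene}: the number of acyclic orientations of a connected graph with a given unique sink does not depend on the sink. We do not use that theorem.}

With one neuron in each layer, Eq.~\ref{eq:last} reads
\begin{equation}
\label{eq:edge}
\int_0^\infty\psi_w=\gamma\int_{-\infty}^0\psi_w .
\end{equation}

Now take two outputs, at times $t_1$ and $t_2$, and let $\Delta=t_1-t_2$. For a pair of weights $\omega=(v,w)$, define $P_\omega(\Delta)$, $Q_\omega(\Delta)$ and $R_\omega(\Delta)$ as the integrals of
\begin{equation}
\psi_v(t_1-\tau)\,\psi_w(t_2-\tau)
\end{equation}
over $\tau<\min(t_1,t_2)$, over $\tau<\max(t_1,t_2)$, and over $\tau>\max(t_1,t_2)$, respectively. On each half-line of $\Delta$ these are correlations of bounded integrable functions. Hence they are nonnegative, continuous and integrable, and they vanish at infinity.

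Let the hidden neurons have weights $\omega_0,\dots,\omega_k$, with $k\ge0$. In the domain $\Omega_j$ of the first output, all hidden times are less than $\max(t_1,t_2)$ and at least one exceeds $t_2$. This forces $\Delta>0$, and the integral is
\begin{equation}
\int_0^\infty\Big(\prod_{l=0}^kQ_{\omega_l}-\prod_{l=0}^kP_{\omega_l}\Big)d\Delta.
\end{equation}
The second output gives the same integrand over $\Delta<0$. In the domain of hidden neuron $0$, its time exceeds $\max(t_1,t_2)$ and the other hidden times do not. Its integral is $\int_\RR R_{\omega_0}\prod_{l\ge1}Q_{\omega_l}\,d\Delta$.

Add Eq.~\ref{eq:last} for the two outputs and take linear combinations over $k$ and $\omega_1,\dots,\omega_k$. For every polynomial $\Phi$ in finitely many variables indexed by pairs $\omega$, we get
\begin{equation}
\label{eq:key}
\int_\RR\big(Q_{\omega_0}-2\gamma R_{\omega_0}\big)\,\Phi(Q)\,d\Delta=\int_\RR P_{\omega_0}\,\Phi(P)\,d\Delta .
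\end{equation}

\medskip
\textit{Step 5: existence of $T$.}
We claim that there is a $T\ne0$ such that
\begin{equation}
\label{eq:period}
Q_\omega(T)=Q_\omega(0)\quad\text{for every }\omega.
\end{equation}
Take $\omega_0=(-1,-1)$. Since $\psi_{-1}^2=2\psi_{-1}-\psi_{-2}$, Eq.~\ref{eq:edge} gives $Q_{\omega_0}(0)=\gamma R_{\omega_0}(0)>0$. By continuity there are $a,\delta>0$ with $Q_{\omega_0}-2\gamma R_{\omega_0}\le-a$ on $[-\delta,\delta]$.

Suppose the claim is false. Then every $\Delta\neq 0$ is distinguished from $0$ by some $Q_\omega$, and all large $|\Delta|$ are distinguished by $Q_{\omega_0}$. By compactness there are a finite set $W$ of pairs and a $\mu>0$ such that
\begin{equation}
D(\Delta):=\sum_{\omega\in W}\big(Q_\omega(\Delta)-Q_\omega(0)\big)^2\ge\mu
\end{equation}
whenever $|\Delta|\ge\delta$. Choose $M>\sup D$ and use the nonnegative polynomial
\begin{equation}
\Phi(\xi)=\Big(1-\frac1M\sum_{\omega\in W}\big(\xi_\omega-Q_\omega(0)\big)^2\Big)^{2N}.
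\end{equation}
The right side of Eq.~\ref{eq:key} is nonnegative. The set where $D\le\mu/2$ is a neighborhood of $0$ inside $[-\delta,\delta]$; let $\ell>0$ be its measure. The left side is at most
\begin{equation}
\norm{Q_{\omega_0}}_1\Big(1-\frac\mu M\Big)^{2N}-a\,\ell\,\Big(1-\frac\mu{2M}\Big)^{2N}.
\end{equation}
This is negative for large $N$, a contradiction. The claim follows. Since $Q_{(v,w)}(-\Delta)=Q_{(w,v)}(\Delta)$, we may take $T>0$.

\medskip
\textit{Step 6: the mirror condition.}
Eq.~\ref{eq:period} says that, for all $v,w\le0$,
\begin{equation}
\int_0^\infty\psi_v(t)\,\psi_w(t-T)\,dt=\int_0^\infty\psi_v(t)\,\psi_w(t)\,dt.
\end{equation}
Comparing Taylor coefficients in $(v,w)$ gives $\int\eps(t)^p\,\Gamma(t-T)^q\,dt=m_{p+q}$ for all $p,q\ge1$. Therefore
\begin{equation}
\int\eps(t)\big(\Gamma(t-T)-\eps(t)\big)^2dt=m_3-2m_3+m_3=0.
\end{equation}
So $\eps(t)=\Gamma(t-T)$ almost everywhere on the interval $(a_0,a_1)$ where $\eps$ is positive.

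Suppose that $a_1>T$. Then $\eps(t)=\eps(t-T)$ almost everywhere on $(\max(a_0,T),a_1)$. If $a_1=\infty$, then $\eps$ is eventually positive and periodic, which contradicts integrability. If $a_1<\infty$, the translate of this interval by $-T$ lies in $(a_0,a_1)$, so $a_0<a_1-T<a_1$. Letting $t$ increase to $a_1$ gives $\eps(a_1-T)=0$, again a contradiction.

Hence $a_1\le T$, and $\eps(t)=\eta(T-t)$ almost everywhere on $(a_0,a_1)$. It follows that $\eps\le\eta(T-\cdot)$ almost everywhere on $\RR$, and that $m_1\le n_1$.

Eq.~\ref{eq:gain} keeps its form when the two layers are exchanged and $\gamma$ is replaced by $1/\gamma$. Steps 4 to 6 therefore also give $n_1\le m_1$. The two integrals are equal, so $\eps=\eta(T-\cdot)$ almost everywhere. This proves that (a) implies (b). Together with Step 3, it also proves Eq.~\ref{eq:wrong} by contraposition.
\end{proof}

\end{document}
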